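# The Optimal Rate for Langevin Processes with Non-Gaussian, State-Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a stochastic differential equation describes a discrete Langevin-like process with a nonconvex potential and bounded, non-Gaussian, state-dependent noise. For step size $\delta$, Cheng, Yin, Bartlett and Jordan proved a Wasserstein-1 error of $\tilde O(\delta^{1/8})$, uniformly in time. Under slightly weaker assumptions we prove a Wasserstein-2 error of $O(\beta\sqrt{d\delta})$, where $d$ is the dimension and $\beta$ bounds the noise. There is no logarithmic factor, and the coefficients need only be Lipschitz. The implied constant depends only on Lipschitz, ellipticity and dissipativity parameters. A lower bound shows that the dependence on $\delta$, $d$ and $\beta$ is simultaneously optimal. We apply the result to stochastic gradient descent with a fixed ratio of step size to batch size.

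## 1 Introduction

A common way to reason about stochastic gradient descent (SGD) on a nonconvex objective is to replace it by a diffusion with the same drift and noise covariance. This discards everything else about the gradient noise, which is typically discrete, skewed and different at different points. It is therefore important to know the size of the resulting error, over long runs and in high dimension.

Following Cheng et al. (2020), we study the process

$$w_{(k+1)\delta}=w_{k\delta}-\delta\nabla U(w_{k\delta})+\sqrt\delta\,\xi(w_{k\delta},\eta_k)\tag{1}$$

in $\mathbb R^d$. The $\eta_k$ are i.i.d. and independent of $w_0$, and $\xi(x,\eta)$ is centered with norm at most $\beta$. Let $M(x)$ be the positive square root of $\mathbb E[\xi(x,\eta)\xi(x,\eta)^T]$. The associated stochastic differential equation (SDE) is

$$dx_t=-\nabla U(x_t)\,dt+M(x_t)\,dB_t,\tag{2}$$

and we write $p^*$ for its invariant distribution.

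Theorem 2 of Cheng et al. (2020) bounds the $W_1$ distance between (1) and (2) by $\tilde O(\delta^{1/8})$, so that accuracy $\hat\epsilon$ is reached in $\tilde O(\hat\epsilon^{-8})$ steps. Its proof freezes the coefficients over short epochs and applies a central limit theorem (CLT) in each. We compare the two processes over epochs whose length does not shrink with $\delta$. The precise statements are in Section 5. Informally, our contributions are as follows.

1. Theorem 1 treats one epoch and requires no dissipativity:
$$\text{if }w_0=x_0\text{ and }k\delta=O(1),\quad W_2(w_{k\delta},x_{k\delta})=O(\beta\sqrt{d\delta}).$$
This is the main new estimate. It has the same order as the optimal CLT for i.i.d. bounded vectors, although the law of each increment now depends on the state.

2. Theorem 2 extends the estimate to all times:
$$\begin{aligned}&\text{if }w_0=x_0,\text{ then for all }k, && W_2(w_{k\delta},x_{k\delta})=O(\beta\sqrt{d\delta});\\ &\text{after }k=\tilde O(1/\delta)\text{ steps}, && W_2(w_{k\delta},p^*)=O(\beta\sqrt{d\delta}).\end{aligned}$$
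Thus $\tilde O(d\beta^2/\hat\epsilon^2)$ steps suffice.

3. Theorem 3 gives a lower bound of $\beta\sqrt{d\delta}/50$. It holds in the weaker metric $W_1$, for a quadratic potential and state-independent noise.

## 2 Related Work

The closest work is Cheng et al. (2020), whose model and assumptions we use. For non-Gaussian walks on Riemannian manifolds under distant dissipativity, Cheng, Zhang and Sra (2022) later obtained $\tilde O(\delta^{1/6})$ in $W_1$. Their noise has identity covariance in the metric and two bounded derivatives. Cheng, Bartlett and Jordan (2019) reached order $\sqrt\delta$ in $W_2$ for strongly convex $U$ with bounded third derivative. For state-dependent noise their complexity is $\tilde O(d^7/\hat\epsilon^2)$, and they also assume three derivatives of the noise, contractivity of the chain and regularity of $\log p^*$. We need none of these additional conditions.

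For normalized sums of $n$ i.i.d. isotropic vectors bounded by $\beta$, Zhai (2018) proved the $W_2$ rate $\beta\sqrt{d/n}\,\log n$ and a lower bound of order $\beta\sqrt{d/n}$. Eldan, Mikulincer and Zhai (2020) reduced the logarithm to its square root, and Bonis (2020) removed it. Up to the absolute constant, this last bound is the special case of Theorem 1 with $U=0$ and state-independent isotropic noise.

Several other results concern different regimes. Wang et al. (2026) and Seo (2026) approximate rescaled constant-step SGD by a Gaussian around a minimizer, at rates $\sqrt\delta\log(1/\delta)$ and $\sqrt\delta$. Konakov, Kucher and Mammen (2026) compare chains that have transition densities with diffusions on a finite horizon. For Gaussian noise and smoother coefficients, Pagès and Panloup (2023) obtain nearly first-order rates. Theorem 3 rules those out for general noise.

Our proof borrows several ideas. The interpolation is a form of Lindeberg's method. Bounding an error by a small multiple of itself is familiar from the Berry–Esseen arguments of Bolthausen (1984) and Götze (1991). The Hermite expansion in Lemma 1 follows Bonis (2020). Lemma 7 is a variable-coefficient analogue of the regularizing estimate for gradient flows (Ambrosio, Gigli and Savaré, 2008, Chapter 4), and uses the HWI inequality of Otto and Villani (2000).

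To pass from one epoch to all times we use contraction of (2). In $W_1$ this comes from the couplings of Eberle (2016) and Gorham et al. (2019). For $W_2$ contraction without global dissipativity, see Monmarché (2026) and arXiv:2612.47142. We prove the form we need in Lemma 3 and do not count it as a contribution.

## 3 Motivating Example

The following example shows where the scale $\beta\sqrt{d\delta}$ comes from. Fix $d\ge1$ and $\beta\ge2\sqrt d$, and put $q=\beta/\sqrt d$. Let $\zeta$ equal $q$ with probability $1/(1+q^2)$ and $-1/q$ otherwise. Let $J$ be independent of $\zeta$ and uniform on $\{1,\dots,d\}$. Define

$$U(x)=\tfrac12|x|^2,\qquad \xi=\sqrt d\,\zeta\,e_J.\tag{3}$$

Then $\mathbb E\xi=0$, $|\xi|\le\beta$ and $M=I$, so $p^*=\mathcal N(0,I/2)$. Each coordinate of the noise is skewed:

$$\mathbb E\xi_1^3=\beta(1-q^{-2})\ge 3\beta/4.$$

At stationarity, with $\delta\le1$, each coordinate of (1) therefore has third moment

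$$\frac{\delta^{3/2}\,\mathbb E\xi_1^3}{1-(1-\delta)^3}\ge\frac{\beta\sqrt\delta}{4},$$

whereas $p^*$ is symmetric. This suggests a discrepancy of order $\beta\sqrt\delta$ in each of $d$ coordinates. Theorem 3 confirms it, and Theorem 2 shows that nonconvexity and state dependence do not worsen the order.

## 4 Assumptions and Definitions

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of vectors, matrices and tensors. For matrices this is the Frobenius norm. A random vector inside $W_1$ or $W_2$ stands for its law. The letter $C$ denotes an **absolute** constant, which may change from line to line.

**Assumption 1.** The potential $U$ is continuously differentiable, and there are $L\ge m>0$ and $R\ge0$ such that:

1. $|\nabla U(x)-\nabla U(y)|\le L|x-y|$ for all $x,y$.
2. $\nabla U(0)=0$.
3. $\langle\nabla U(x)-\nabla U(y),x-y\rangle\ge m|x-y|^2$ whenever $|x-y|\ge R$.

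**Assumption 2.** The function $\xi$ is measurable, and for all $x,y$:

1. $\mathbb E\,\xi(x,\eta)=0$.
2. $|\xi(x,\eta)|\le\beta$ almost surely.
3. $\mathbb E|\xi(x,\eta)-\xi(y,\eta)|^2\le L_\xi^2|x-y|^2$.
4. $M(x)\succeq cI$, for a constant $c>0$.

**Remark 1.** These are the assumptions of Cheng et al. (2020), with $c=2c_m$ in their notation, except that their almost sure Lipschitz condition on $\xi$ is relaxed to a mean-square one.

Let $\chi\ge1$ satisfy $M(x)^2\preceq\chi c^2I$ for all $x$. One can always take $\chi=\beta^2/c^2$, so this is not an extra assumption. Define

$$N(x):=\sqrt{M(x)^2-c^2I/4},$$

and let $\mathcal R$ be the smallest number in $[R,\infty)$ such that

$$|N(x)-N(y)|^2\le m|x-y|^2\quad\text{whenever }|x-y|\ge\mathcal R.\tag{4}$$

By Lemma 8, $\mathcal R\le\max\{R,3\beta L_\xi/m\}$ always, and $\mathcal R=R$ if $L_\xi^2\le3m/8$. Finally, set

$$T_0:=\frac1{L+\chi L_\xi^2},\quad A_1:=\exp\Big(\frac{3(L+L_\xi^2)\mathcal R^2}{2c^2}\Big),\quad\lambda:=\frac m{2A_1},\quad A_2:=\exp\Big(\frac{C_0\chi A_1}{\lambda T_0}\Big),\tag{5}$$

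where $C_0$ is an absolute constant fixed in Lemma 3. If $\mathcal R=0$ we set $A_2:=1$ instead. The time $T_0$ is the length of an epoch, and $A_1,A_2,\lambda$ describe the contraction of (2).

## 5 Main Results

We state the bound for one epoch first, then the bound for all times, and then the lower bound.

**Theorem 1.** *Suppose that Assumptions 1.1 and 2 hold. Let $w$ and $x$ follow (1) and (2) from the same point $x_0\in\mathbb R^d$. For every $\delta>0$ and every $k$ with $k\delta\le T_0$,*

$$W_2(w_{k\delta},x_{k\delta})\le C\chi\beta\sqrt\delta\,\Big(\chi\sqrt d+\frac{\sqrt{T_0}}c|\nabla U(x_0)|\Big).$$

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $\delta\le\min\{T_0,m/L^2\}$. Let $w$ and $x$ follow (1) and (2) from the same initial law, with finite second moment. Put*

$$S^2:=\max\Big\{\mathbb E|w_0|^2,\ \frac{4LR^2+\chi c^2d}m\Big\},\qquad\bar d:=\chi^2d+\frac{LS^2}{c^2}.$$

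*Then, for $i\in\{1,2\}$ and every $k\ge0$,*

$$W_i(w_{k\delta},x_{k\delta})\le\frac{C\chi A_i}{\lambda T_0}\,\beta\sqrt{\bar d\,\delta},\tag{6}$$

$$W_i(w_{k\delta},p^*)\le\frac{C\chi A_i}{\lambda T_0}\,\beta\sqrt{\bar d\,\delta}+2A_iS\,e^{-\lambda k\delta/3}.\tag{7}$$

**Remark 2.** Fix $L,m,L_\xi,c,\chi,\mathcal R$, and suppose that $\mathbb E|w_0|^2=O(d)$. Then $\bar d=O(d)$. For small $\hat\epsilon$, a step size of order $\hat\epsilon^2/(d\beta^2)$ gives $W_2(w_{k\delta},p^*)\le\hat\epsilon$ after

$$k=O\Big(\frac{d\beta^2}{\hat\epsilon^2}\log\frac d{\hat\epsilon}\Big)$$

steps.

**Remark 3.** In $W_1$, the exponential factor in the number of steps is $A_1^5$. In the notation of Cheng et al. (2020), taking $L_R=L$, we have $\mathcal R\le\mathcal R_q$ and $A_1^5\le e^{4\alpha_q\mathcal R_q^2}$. Their corresponding factor is $e^{29\alpha_q\mathcal R_q^2}$. Our $W_2$ constant $A_2$ is doubly exponential in $\mathcal R^2$. We have not optimized it or the powers of $\chi$.

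The constants take the following form in three settings of increasing generality.

**a. Strongly convex potential, $L_\xi^2\le3m/8$.** Here $\mathcal R=0$ and $A_1=A_2=1$. Starting from $w_0=0$, the bound (6) is $\mathrm{poly}(L/m,\chi)\,\beta\sqrt{d\delta}$. When $\beta^2=O(d)$, the complexity is $\tilde O(d^2/\hat\epsilon^2)$.

**b. Nonconvex potential, $L_\xi^2\le3m/8$.** Here $\mathcal R=R$, so neither $d$ nor $\beta$ appears in (5).

**c. Nonconvex potential, arbitrary $L_\xi$.** The rate $\sqrt\delta$ still holds. The constants in (5) can depend on the dimension through $\mathcal R$, which is a property of the SDE and does not involve the higher moments of the noise.

The next result shows that Theorem 2 has the right order.

**Theorem 3.** *Let $d\ge1$, $\beta\ge2\sqrt d$ and $0<\delta\le\beta^{-2}$. Consider example (3) with $w_0=x_0=0$. For every $k\ge1/\delta$,*

$$\min\big\{W_1(w_{k\delta},x_{k\delta}),\ W_1(w_{k\delta},p^*)\big\}\ge\frac{\beta\sqrt{d\delta}}{50}.$$

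In this example $L=m=c=\chi=1$, $R=L_\xi=0$ and $\bar d=2d$. The upper bound (6) and the lower bound therefore differ by an absolute constant.

**Remark 4.** Our bounds compare the laws at each time, so the coupling that realizes (6) may depend on $k$. We do not claim this rate for one coupling of entire trajectories. Like Cheng et al. (2020), we do not treat unbounded noise.

## 6 Application to Stochastic Gradient Descent

Let $U=\frac1n\sum_{j=1}^nU_j$ satisfy Assumption 1. Write $\zeta_j=\nabla U-\nabla U_j$ and $H=\frac1n\sum_j\zeta_j\zeta_j^T$. Suppose that, for some $h>0$ and all $x,y$,

$$|\zeta_j(x)|\le G,\qquad\frac1n\sum_j|\zeta_j(x)-\zeta_j(y)|^2\le L_\zeta^2|x-y|^2,\qquad hI\preceq H(x)\preceq\chi hI.$$

For a minibatch $\eta$ sampled with replacement, let $\zeta_\eta$ be the average of the $\zeta_j$ over $\eta$. The *large-noise SGD* of Cheng et al. (2020) is (1) with

$$\xi=\sqrt\delta\,\zeta_\eta+\sigma(\zeta_{\eta''}-\zeta_{\eta'}),$$

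where $\sigma\ge0$ and $\eta,\eta',\eta''$ are independent minibatches of sizes $b_1,b_2,b_2$. Ordinary SGD is the case $\sigma=0$. The noise covariance is $\vartheta H$, where $\vartheta=\delta/b_1+2\sigma^2/b_2$.

The sampled terms are independent and centered, so Assumption 2 holds with

$$\beta=(\sqrt\delta+2\sigma)G,\qquad L_\xi^2=\vartheta L_\zeta^2,\qquad c^2=\vartheta h.$$

In particular, the SDE, the constants (5) and $\bar d$ depend on $(\delta,\sigma,b_1,b_2)$ only through $\vartheta$. For $\delta\le\min\{T_0,m/L^2\}$, Theorem 2 gives

$$\sup_kW_2(w_{k\delta},x_{k\delta})\le\frac{C\chi A_2}{\lambda T_0}\,G\sqrt{\bar d}\,\big(\delta+2\sigma\sqrt\delta\big).$$

Thus ordinary SGD with a fixed ratio $\delta/b_1$ stays within $O(\delta)$ of one fixed diffusion for all time.

# Appendix

## A Proofs for One Epoch (Theorem 1)

### A.1 Proof Overview

The proof has four steps. The auxiliary Lemmas 5–9 are proved in Appendices D–F and do not depend on the theorems.

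1. In A.2 we rescale and reduce to smooth coefficients.
2. In A.3 we interpolate the chain and blur it with a Gaussian of width $r=K\chi\beta\sqrt\delta$. The blurred law solves the forward equation of (2) up to an error from freezing the coefficients and a defect caused by the higher moments of $\xi$.
3. In A.4 we bound the effect of this defect after running (2) for a time $\tau$. A direct bound would be of order $1/\tau$, whose integral gives a logarithm. We instead integrate by parts, and control the resulting Fisher information by the unknown error $D$.
4. In A.5 we integrate over time. The error $D$ reappears with coefficient $C/K$ and is absorbed by taking $K$ large.

### A.2 Normalization and Notation

Write $b=-\nabla U$ and $\mathsf m_j(x)=\mathbb E\,\xi(x,\eta)^{\otimes j}$. Set $a=\mathsf m_2=M^2$ and $\kappa=\mathsf m_3$. For $z\in\mathbb R^d$, let $\kappa[z]$ be the matrix obtained by contracting $\kappa$ with $z$.

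**Rescaling.** Measure time in units of $T_0$ and space in units of $c\sqrt{T_0}$. This preserves the form of (1) and (2), and makes the replacements

$$(\delta,\ \beta,\ c,\ L,\ L_\xi^2,\ |b|)\ \mapsto\ (\delta/T_0,\ \beta/c,\ 1,\ LT_0,\ L_\xi^2T_0,\ \sqrt{T_0}\,|b|/c).$$

We may therefore assume $c=T_0=1$. Then $L\le1$, $\chi L_\xi^2\le1$ and $\beta\ge1$. By Lemma 8 and fact (F2) of Appendix F,

$$\begin{gathered}I\preceq a\preceq\chi I,\qquad\mathrm{Lip}(b)\le1,\qquad\mathrm{Lip}(a)\le2,\qquad\mathrm{Lip}(M)\le1,\\ \mathrm{Lip}(\kappa)\le3\beta,\qquad|\kappa[z]|\le\chi\beta|z|,\qquad|\mathsf m_j|\le\chi\sqrt d\,\beta^{j-2}\quad(j\ge2).\end{gathered}\tag{8}$$

**Smoothing.** Let $Z'$ be an independent standard Gaussian and $\varsigma>0$. Replace $b(x)$ by $\mathbb E\,b(x+\varsigma Z')$, and replace the noise by $\xi(x+\varsigma Z',\eta)$, with $(\eta,Z')$ as its random input.

Assumptions 1.1, 1.3 and 2 and the bound $a\preceq\chi I$ are preserved. The new $a$ is a Gaussian average of translates of the old one, so (4) is preserved by the convexity in (F4). The new $b,a,M$ have bounded derivatives of every positive order.

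As $\varsigma\to0$, the chain converges in $L^2$ at each fixed step, by induction using Assumptions 1.1 and 2.3. The SDE converges in $L^2$ at each fixed time, because its coefficients converge uniformly and are uniformly Lipschitz. It thus suffices to prove Theorem 1, and later Lemma 3, for smooth coefficients. No constant below depends on their higher derivatives.

**Notation.** Let $P_t$ be the semigroup of (2), with generator

$$\mathcal Lu=\langle b,\nabla u\rangle+\tfrac12\langle a,\nabla^2u\rangle.$$

It acts componentwise on tensor fields. It preserves the class $C_b^\infty$ of smooth fields that are bounded together with all their derivatives. We write $\|g\|_\mu$ for the $L^2(\mu)$ norm, $\|X\|_2=(\mathbb E|X|^2)^{1/2}$, and

$$[g]_t:=(P_t|g|^2)^{1/2}.$$

Then $|P_tg|\le[g]_t$, $[[g]_s]_t=[g]_{s+t}$ and $\|[g]_t\|_\mu=\|g\|_{\mu P_t}$.

The commutator $\mathcal C:=\nabla\mathcal L-\mathcal L\nabla$ is given by $(\mathcal Cu)_l=\langle\partial_lb,\nabla u\rangle+\frac12\langle\partial_la,\nabla^2u\rangle$. Testing against unit vectors and using (8) gives the first statement below. Differentiating $s\mapsto P_s\nabla P_{t-s}g$ gives the second:

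$$|\mathcal Cu|\le|\nabla u|+|\nabla^2u|,\qquad\nabla P_tg=P_t\nabla g+\int_0^tP_s\,\mathcal CP_{t-s}g\,ds.\tag{9}$$

### A.3 An Interpolation

Fix a positive multiple $T\le1$ of $\delta$, and put

$$\varepsilon:=\beta\sqrt\delta,\qquad r:=K\chi\varepsilon,\qquad V:=\chi\sqrt d+|b(x_0)|.$$

The absolute constant $K\ge2$ is chosen in A.5. Until then, no constant $C$ depends on $K$. Our goal is $W_2(w_T,x_T)\le CrV$.

Up to time $t$, the martingale parts of (1) and (2) have $L^2$ norm at most $\sqrt{\chi dt}$. Gronwall's inequality then gives, for $k\delta\le1$, $t\le1$ and any solution $X$ of (2),

$$\|w_{k\delta}-x_0\|_2+\|b(w_{k\delta})\|_2\le CV,\qquad\|X_t-X_0\|_2\le C\big(t\|b(X_0)\|_2+\sqrt{\chi dt}\big).\tag{10}$$

This proves the goal if $r\ge1$. From now on $r<1$, and hence $\delta\le\varepsilon\le r/2$.

For $t=k\delta+s$ with $0\le s<\delta$, define

$$\bar w_t:=w_{k\delta}+s\,b(w_{k\delta}),\qquad w_t:=\bar w_t+\sqrt s\,\xi(w_{k\delta},\eta_k).$$

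The path $t\mapsto w_t$ is continuous. Let $Z$ be an independent standard Gaussian, and set

$$Y_t:=w_t+rZ,\qquad\bar Y_t:=\bar w_t+rZ.$$

Let $\rho_t,\bar\rho_t,\nu_t$ be the laws of $Y_t,\bar Y_t,x_t$. The quantity to be bounded is

$$D:=\sup_{t\le T}W_2(\rho_t,\nu_t)<\infty.$$

We will use

$$\|Y_t-w_{k\delta}\|_2+\|\bar Y_t-w_{k\delta}\|_2\le CrV,\qquad W_2(\bar\rho_t,\nu_t)\le D+\varepsilon,\qquad\bar\rho_t\le2\rho_t.\tag{11}$$

The first two statements follow from (10) and $|\sqrt s\,\xi|\le\varepsilon$. For the third, condition on $w_{k\delta}$. By Jensen's inequality and $\mathbb E_\eta\xi=0$, the ratio of the density of $Y_t$ to that of $\bar Y_t$ at the point $\bar w_t+y$ satisfies

$$\mathbb E_\eta\exp\Big(\frac{\sqrt s\langle y,\xi\rangle}{r^2}-\frac{s|\xi|^2}{2r^2}\Big)\ge e^{-\varepsilon^2/(2r^2)}\ge\frac12.$$

For $s>0$ and a vector field $F\in C_b^\infty$, define the *defect*

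$$\mathcal E_t(F):=\mathbb E\Big[\frac{\langle\xi(w_{k\delta},\eta_k),F(Y_t)\rangle}{2\sqrt s}-\frac12\langle a(w_{k\delta}),\nabla F(Y_t)\rangle\Big].$$

**Lemma 1.** *There is a linear functional $\mathcal T_t$ on $C_b^\infty$ fields of 3-tensors such that $\mathcal E_t(F)=\mathcal T_t(\nabla^2F)$ and:*

1. $|\mathcal E_t(F)|\le C\chi\sqrt d\,\varepsilon r^{-2}\|F\|_{\bar\rho_t}$.
2. $|\mathcal T_t(H)|\le C\chi\sqrt d\,\varepsilon\|H\|_{\bar\rho_t}$.
3. $\big|\mathcal T_t(H)-\frac{\sqrt s}4\mathbb E\langle\kappa(w_{k\delta}),H(\bar Y_t)\rangle\big|\le C\chi\sqrt d\,\varepsilon^2\|\nabla H\|_{\bar\rho_t}$.

**Proof.** For a bounded field $g$, let $g_r(y)=\mathbb E\,g(y+rZ)$. Parseval's identity for Hermite polynomials reads

$$\sum_{j\ge0}\frac{r^{2j}}{j!}|\nabla^jg_r(y)|^2=\mathbb E|g(y+rZ)|^2.$$

Hence the Taylor series of $g_r$ converges absolutely to $g_r$ everywhere, and

$$\|\nabla^jg_r(\bar w_t)\|_2\le\sqrt{j!}\,r^{-j}\|g\|_{\bar\rho_t}.\tag{12}$$

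In the definition of $\mathcal E_t(F)$, average over $Z$, expand $F_r$ and $\nabla F_r$ around $\bar w_t$, and average over $\eta_k$. The term with no derivative vanishes because $\mathsf m_1=0$. The terms with one derivative cancel because $\mathsf m_2=a$. What remains is

$$\mathcal E_t(F)=\sum_{j\ge2}\mathbb E\langle\Theta_j,\nabla^jF_r(\bar w_t)\rangle,\qquad\Theta_j:=\frac{s^{(j-1)/2}}2\Big(\frac{\mathsf m_{j+1}}{j!}-\frac{a\otimes\mathsf m_{j-1}}{(j-1)!}\Big)(w_{k\delta}).$$

We have $\Theta_2=\frac{\sqrt s}4\kappa(w_{k\delta})$. By (8) and the trivial bound $|\mathsf m_{j-1}|\le\beta^{j-1}$,

$$|\Theta_j|\le\frac{\chi\sqrt d\,\varepsilon^{j-1}}{(j-1)!}.$$

Define $\mathcal T_t(H):=\sum_{j\ge2}\mathbb E\langle\Theta_j,\nabla^{j-2}H_r(\bar w_t)\rangle$. For item 1, apply (12) to $F$ with $j$ derivatives. For item 2, apply it to $H$ with $j-2$ derivatives. For item 3, remove the term $j=2$ and apply it to $\nabla H$ with $j-3$ derivatives. Since $\varepsilon/r\le1/2$, each resulting series is at most an absolute constant times its first term. ∎

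### A.4 The Defect after Diffusion

Define $\omega:(0,1]\to[0,\infty)$ by

$$\omega(\tau):=\begin{cases}\chi\varepsilon\sqrt d\,r^{-2},&\tau\le r^2,\\ \chi\varepsilon\big(V\tau^{-3/4}+(D+\varepsilon\sqrt d)\,\tau^{-3/2}\big),&\tau>r^2.\end{cases}$$

Since $\int_{r^2}^\infty\tau^{-3/2}d\tau=2/r$ and $\chi\varepsilon/r=1/K$,

$$\int_0^1\omega(\tau)\,d\tau\le C\chi\varepsilon V+\frac{2D}K.\tag{13}$$

**Lemma 2.** *Let $t\in(0,T)$ not be a multiple of $\delta$, and let $0<\tau\le1-t$. For every vector field $F\in C_b^\infty$,*

$$|\mathcal E_t(P_\tau F)|\le C\Big(\omega(\tau)+\frac{\chi\varepsilon V}{\sqrt{t\tau}}\Big)\|F\|_{\rho_tP_\tau}.$$

**Proof.** Because $\bar\rho_t\le2\rho_t$, it suffices to prove the bound with $\|F\|_{\bar\rho_tP_\tau}$ on the right. We normalize this norm to be $1$. If $\tau\le r^2$, the claim follows from Lemma 1.1. Assume that $\tau>r^2$.

**Step 1: choosing an intermediate time.** Let $q_v:=\bar\rho_tP_v$. By Lemma 6 and (11), for $0\le v\le\tau/2$,

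$$W_2(q_v,q_{\tau/2})\le C(D+\varepsilon)+W_2(\nu_{t+v},\nu_{t+\tau/2})\le C(D+\varepsilon)+\frac{C\tau V}{\sqrt t}.$$

The vector $\bar w_t$ is bounded, so Lemma 7 applies to $q_0=\bar\rho_t$. It gives a time $v\in[\tau/4,\tau/2]$ at which the Fisher information satisfies

$$\sqrt{\mathsf I(q_v)}\le C\Big(\frac V{\sqrt t}+\frac{D+\varepsilon}\tau\Big).\tag{14}$$

Fix this $v$ and set $g:=P_{\tau-v}F$. By Lemma 5.2 and 5.4,

$$\|\nabla g\|_{q_v}\le C\tau^{-1/2},\qquad\|\nabla^2g\|_{q_v}\le C\tau^{-1}.\tag{15}$$

**Step 2: reduction to the third moment.** Let $H:=P_v\nabla^2g$. Lemma 5.5, Lemma 5.2 and (15) give

$$\|\nabla^2P_\tau F-H\|_{\bar\rho_t}\le C\tau^{-1/2},\qquad\|\nabla H\|_{\bar\rho_t}\le C\tau^{-3/2}.$$

Let $X$ solve (2) from $X_0=\bar Y_t$ with an independent Brownian motion, so that $X_v\sim q_v$. Apply Lemma 1.2 to $\nabla^2P_\tau F-H$ and Lemma 1.3 to $H$. This yields

$$|\mathcal E_t(P_\tau F)|\le C\chi\varepsilon\sqrt d\,\big(\tau^{-1/2}+\varepsilon\tau^{-3/2}\big)+\sqrt\delta\,\big|\mathbb E\langle\kappa(w_{k\delta}),\nabla^2g(X_v)\rangle\big|.\tag{16}$$

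**Step 3: moving the third moment to $X_v$.** Put $\ell:=\tau^{1/4}$ and $\tilde\kappa(y):=\mathbb E\,\kappa(y+\ell Z)$. By (10), (11) and $r<\sqrt\tau$, we have $\|X_v-w_{k\delta}\|_2\le CV\sqrt\tau$. Therefore (8) gives

$$\|\kappa(w_{k\delta})-\tilde\kappa(X_v)\|_2\le3\beta\big(CV\sqrt\tau+\ell\sqrt d\big)\le C\beta V\tau^{1/4}.$$

By (15), replacing $\kappa(w_{k\delta})$ with $\tilde\kappa(X_v)$ in (16) costs at most $C\varepsilon V\tau^{-3/4}$.

**Step 4: integration by parts.** Gaussian integration by parts gives

$$\operatorname{div}\tilde\kappa(y)=\ell^{-1}\,\mathbb E\big[\kappa(y+\ell Z)[Z]\big].$$

By (8), $|\operatorname{div}\tilde\kappa|\le\chi\beta\sqrt d/\ell$ and $|\tilde\kappa[z]|\le\chi\beta|z|$. Integrating by parts against $q_v$, and then using (14) and (15), we get

$$\begin{aligned}\sqrt\delta\,\Big|\int\langle\tilde\kappa,\nabla^2g\rangle\,dq_v\Big|&=\sqrt\delta\,\Big|\int\big\langle\operatorname{div}\tilde\kappa+\tilde\kappa[\nabla\log q_v],\nabla g\big\rangle\,dq_v\Big|\\&\le C\chi\varepsilon\,\tau^{-1/2}\Big(\sqrt d\,\tau^{-1/4}+\frac V{\sqrt t}+\frac{D+\varepsilon}\tau\Big).\end{aligned}$$

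Adding the contributions of Steps 2–4 proves the lemma. ∎

### A.5 Proof of Theorem 1

Fix $t_1\in(0,T]$ and consider the curve $\pi_t:=\rho_tP_{t_1-t}$ for $0\le t\le t_1$. It joins $\rho_0P_{t_1}$ to $\rho_{t_1}$.

Let $f\in C_c^\infty$, and write $\tau=t_1-t$ and $u=P_\tau f$. The function $t\mapsto\pi_t(f)=\mathbb E\,u(Y_t)$ is absolutely continuous. For $t=k\delta+s$ with $0<s<\delta$, we have $\frac d{dt}Y_t=b(w_{k\delta})+\xi(w_{k\delta},\eta_k)/(2\sqrt s)$ and $\partial_tu=-\mathcal Lu$. Hence

$$\frac d{dt}\pi_t(f)=\mathcal E_t(\nabla u)+\mathbb E\Big[\langle b(w_{k\delta})-b(Y_t),\nabla u(Y_t)\rangle+\frac12\langle a(w_{k\delta})-a(Y_t),\nabla^2u(Y_t)\rangle\Big].$$

By (8), (11) and Lemma 5, the expectation on the right has absolute value at most $CrV\tau^{-1/2}\|\nabla f\|_{\pi_t}$.

For the defect, (9) gives

$$\mathcal E_t(\nabla u)=\mathcal E_t(P_\tau\nabla f)+\int_0^\tau\mathcal E_t\big(P_v\,\mathcal CP_{\tau-v}f\big)\,dv.$$

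By Lemma 5.3, $\|\mathcal CP_{\tau-v}f\|_{\rho_tP_v}\le C(\tau-v)^{-1/2}\|\nabla f\|_{\pi_t}$. Apply Lemma 2 to each term, and use $\int_0^\tau(v(\tau-v))^{-1/2}dv\le4$. We obtain $|\frac d{dt}\pi_t(f)|\le C\,\Gamma(t)\|\nabla f\|_{\pi_t}$, where

$$\Gamma(t):=\frac{rV}{\sqrt\tau}+\frac{\chi\varepsilon V}{\sqrt{t\tau}}+\omega(\tau)+\int_0^\tau\frac{\omega(v)}{\sqrt{\tau-v}}\,dv.$$

Lemma 9, Fubini's theorem and (13) now give

$$W_2(\rho_0P_{t_1},\rho_{t_1})\le C\int_0^{t_1}\Gamma(t)\,dt\le C\Big(2rV+4\chi\varepsilon V+3\int_0^1\omega\Big)\le C\Big(rV+\frac DK\Big).$$

By Lemma 6.1, $W_2(\rho_0P_{t_1},\nu_{t_1})\le Cr\sqrt d$. Taking the supremum over $t_1$, we conclude that

$$D\le C_1\Big(rV+\frac DK\Big),$$

where $C_1\ge1$ is absolute and independent of $K$. Choose $K=2C_1$. Then $D\le2C_1rV$, and

$$W_2(w_T,x_T)\le D+r\sqrt d\le C\chi\beta\sqrt\delta\,\big(\chi\sqrt d+|b(x_0)|\big).$$

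Undoing the rescaling proves Theorem 1. ∎

## B Proofs for All Times (Theorem 2)

### B.1 Proof Overview

We cut time into epochs and apply Theorem 1 to each. Lemma 3 shows that the SDE damps the error made in earlier epochs. Lemma 4 bounds the drift at the start of each epoch.

### B.2 Contraction and Energy Bounds

**Lemma 3.** *For laws $\mu,\nu$ with finite second moments and all $t\ge0$,*

$$W_1(\mu P_t,\nu P_t)\le A_1e^{-\lambda t}W_1(\mu,\nu),\qquad W_2(\mu P_t,\nu P_t)\le A_2e^{-\lambda t/3}W_2(\mu,\nu).$$

**Proof.** As explained in A.2, we may assume smooth coefficients.

**The $W_1$ bound.** Realize the noise in (2) as $\frac c2\,dB'_t+N(x_t)\,dB''_t$, with independent Brownian motions $B'$ and $B''$. Couple two solutions by sharing $B''$ and reflecting $B'$ in the hyperplane orthogonal to their difference. After they meet, let them coincide.

By Itô's formula, before the meeting time their distance $\varrho$ has quadratic variation rate at least $c^2$. At positions $x,y$ its drift is at most

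$$\frac1\varrho\Big(\langle x-y,b(x)-b(y)\rangle+\frac12|N(x)-N(y)|^2\Big).$$

By Lemma 8 this is always at most $(L+\frac43L_\xi^2)\varrho$. By Assumption 1.3 and (4), it is at most $-m\varrho/2$ when $\varrho\ge\mathcal R$.

Let $\alpha=3(L+L_\xi^2)/(2c^2)$, and define $\phi$ by $\phi(0)=0$ and $\phi'(\varrho)=e^{-\alpha\min(\varrho,\mathcal R)^2}$. Then $\phi$ is concave, $\phi'$ is Lipschitz, and $\varrho/A_1\le\phi(\varrho)\le\varrho$. On $(0,\mathcal R)$ we have $\frac{c^2}2\phi''=-\alpha c^2\varrho\phi'$, and $\alpha c^2\ge L+\frac43L_\xi^2+\frac m2$. In both regions the drift of $\phi(\varrho)$ is therefore at most

$$-\frac m2\varrho\,\phi'(\varrho)\le-\lambda\phi(\varrho).$$

Taking expectations proves the $W_1$ bound.

**The $W_2$ bound.** If $\mathcal R=0$, share both Brownian motions. Then $\frac d{dt}\mathbb E\varrho^2\le-m\,\mathbb E\varrho^2$, which proves the claim with $A_2=1$.

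In general, use the units of A.2, in which $\lambda\le1/2$. Let $G(t)$ be the least constant such that $|\nabla P_tf|^2\le G(t)P_t|\nabla f|^2$ for all $f\in C_b^\infty$. Lemma 5.1 gives $G(t)\le e^{3t}$. Moreover,

$$P_t(f^2)-(P_tf)^2=\int_0^tP_{t-s}|M\nabla P_sf|^2\,ds\le\chi\Big(\int_0^tG\Big)P_t|\nabla f|^2.\tag{17}$$

Fix $t\ge1$, a starting point $x$ and a unit vector $z$. Applying (18) below at time $1$ to $P_{t-1}f$ gives $\partial_zP_tf(x)=\mathbb E[f(x_t)\Sigma]$, where $\Sigma:=\mathbb E[\Xi_1\mid x_t]$. This variable is centered, and $\mathbb E\Sigma^4\le C$.

If $|f|\le1$, the $W_1$ bound and Lemma 5.2 give $\mathrm{Lip}(P_{t-1}P_1f)\le CA_1e^{-\lambda t}$. Taking the supremum over such $f$ shows that $\mathbb E|\Sigma|\le CA_1e^{-\lambda t}$. By Hölder's inequality,

$$\mathbb E\Sigma^2\le(\mathbb E|\Sigma|)^{2/3}(\mathbb E\Sigma^4)^{1/3}\le CA_1e^{-2\lambda t/3}.$$

Since $\Sigma$ is centered, Cauchy–Schwarz and (17) yield

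$$G(t)\le C\chi A_1e^{-2\lambda t/3}\int_0^tG\qquad(t\ge1).$$

Gronwall's inequality gives $\int_0^\infty G\le e^3\exp(C\chi A_1/\lambda)$. Hence $G(t)\le A_2^2e^{-2\lambda t/3}$ for all $t\ge0$, provided $C_0$ in (5) is large enough. The last part of Lemma 9 completes the proof. ∎

The space of laws with finite second moment is complete under $W_2$. Lemma 3 thus gives a unique invariant law $p^*$ in this space, and $\mu P_t\to p^*$ in $W_2$.

**Lemma 4.** *If $\delta\le m/L^2$, then $\mathbb E|w_{k\delta}|^2\le S^2$ for all $k$. Also, $\int|x|^2dp^*\le S^2$.*

**Proof.** Assumption 1 gives $|\nabla U(x)|\le L|x|$ and $\langle\nabla U(x),x\rangle\ge m|x|^2-2LR^2$. We also have $\operatorname{tr}a\le\chi c^2d$. Hence

$$\begin{aligned}\mathbb E|w_{(k+1)\delta}|^2&\le(1-2m\delta+L^2\delta^2)\,\mathbb E|w_{k\delta}|^2+\delta(4LR^2+\chi c^2d)\\&\le(1-m\delta)\,\mathbb E|w_{k\delta}|^2+m\delta S^2,\end{aligned}$$

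and the first claim follows by induction. Similarly, $\frac d{dt}\mathbb E|x_t|^2\le-2m\,\mathbb E|x_t|^2+mS^2$. Letting $t\to\infty$ gives the second claim. ∎

### B.3 Proof of Theorem 2

Let $\mu_k$ be the law of $w_{k\delta}$, and let $n_0=\lfloor T_0/\delta\rfloor$, so that $T_0/2\le n_0\delta\le T_0$. Apply Theorem 1 conditionally on $w_{l\delta}$. By convexity of $W_2^2$, Lemma 4 and $T_0L^2\le L$, for all $l\ge0$ and $n\le n_0$ we have

$$W_2(\mu_{l+n},\mu_lP_{n\delta})\le C\chi\beta\sqrt\delta\,\Big(\chi\sqrt d+\frac{\sqrt L\,S}c\Big)\le C\chi\beta\sqrt{\bar d\,\delta}.$$

Put $k_j=\max\{k-jn_0,0\}$. The triangle inequality, Lemma 3 and $W_1\le W_2$ give

$$\begin{aligned}W_i(\mu_k,\mu_0P_{k\delta})&\le\sum_{j:\,k_j>0}W_i\big(\mu_{k_j}P_{jn_0\delta},\ \mu_{k_{j+1}}P_{(k_j-k_{j+1})\delta}P_{jn_0\delta}\big)\\&\le C\chi\beta\sqrt{\bar d\,\delta}\;A_i\sum_{j\ge0}e^{-\lambda jT_0/6}.\end{aligned}$$

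Since $\lambda T_0\le1$, the last sum is at most $C/(\lambda T_0)$. This proves (6).

By Lemmas 3 and 4, $W_i(\mu_0P_{k\delta},p^*)\le2A_iSe^{-\lambda k\delta/3}$. Together with (6), this proves (7). ∎

## C Proof of the Lower Bound (Theorem 3)

Let $\varphi(t)=\mathbb E\,e^{\mathrm it\xi_1}$, and consider $0<t\le\sqrt\delta\le1/\beta\le1/2$. We have

$$\mathbb E\xi_1=0,\quad\mathbb E\xi_1^2=1,\quad\mathbb E\xi_1^3\ge\tfrac34\beta,\quad\mathbb E|\xi_1|^3\le\beta,\quad\mathbb E|\xi_1|^5\le\beta^3.$$

The Taylor bounds for cosine and sine give

$$\operatorname{Re}\varphi(t)\ge1-\frac{t^2}2\ge\frac78,\qquad\frac{\beta t^3}9\le\frac{\beta t^3}8-\frac{\beta^3t^5}{120}\le-\operatorname{Im}\varphi(t)\le\frac{\beta t^3}6.$$

Using $|\varphi|\le1$ and $\sin\theta\le\theta\le\tan\theta$, we deduce that $-\arg\varphi(t)\in[\beta t^3/9,\ \beta t^3/5]$.

Put $t_j=\sqrt\delta(1-\delta)^j$. The characteristic function of each coordinate of $w_{k\delta}$, evaluated at $1$, is $\prod_{j<k}\varphi(t_j)$. Since $\delta\le1/4$ and $k\delta\ge1$,

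$$\sum_{j<k}t_j^2\le\frac1{2-\delta}\le\frac47,\qquad\frac{1-e^{-3}}3\sqrt\delta\le\sum_{j<k}t_j^3\le\frac47\sqrt\delta.$$

The product therefore has modulus at least $1-\frac12\sum_jt_j^2\ge5/7$. Its argument is $-\theta$ for some $\theta\in[\beta\sqrt\delta/30,\ 4/35]$. On this range $\sin\theta\ge0.99\,\theta$, so its imaginary part is at most $-\beta\sqrt\delta/50$.

The function $f(x)=-d^{-1/2}\sum_{l=1}^d\sin\langle x,e_l\rangle$ is 1-Lipschitz, and we have shown that

$$\mathbb Ef(w_{k\delta})\ge\frac{\beta\sqrt{d\delta}}{50}.$$

Both $p^*$ and the law of $x_{k\delta}$ are centered Gaussians, under which $f$ has mean zero. The theorem follows. ∎

## D Semigroup Properties

This appendix uses the normalization and the smooth coefficients of A.2.

### D.1 Derivative Bounds

**Lemma 5.** *For tensor fields $g\in C_b^\infty$ and $0<t\le1$, the following hold pointwise:*

1. $|\nabla P_tg|\le e^{3t/2}[\nabla g]_t$. *This also holds for $t>1$.*
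2. $|\nabla P_tg|\le Ct^{-1/2}[g]_t$.
3. $|\nabla^2P_tg|+|\mathcal CP_tg|\le Ct^{-1/2}[\nabla g]_t$.
4. $|\nabla^2P_tg|+|\mathcal CP_tg|\le Ct^{-1}[g]_t$.
5. $|\nabla^2P_tg-P_v\nabla^2P_{t-v}g|\le Ct^{-1/2}[g]_t$ *for $0\le v\le t/2$.*

**Proof.** It suffices to prove items 1 and 2 for scalar $g$, since their squares can be summed over components.

Let $J_t$ be the derivative of $x_t$ with respect to the starting point, in a unit direction $z$. It solves

$$dJ_t=\partial_{J_t}b(x_t)\,dt+\partial_{J_t}M(x_t)\,dB_t.$$

By (8), both coefficients have norm at most $|J_t|$. Itô's formula gives $\mathbb E|J_t|^2\le e^{3t}$ and $\mathbb E|J_t|^4\le e^{10t}$. Item 1 follows from $\partial_zP_tg=\mathbb E\langle\nabla g(x_t),J_t\rangle$.

The Bismut–Elworthy–Li formula (Elworthy and Li, 1994) states that

$$\partial_zP_tg=\mathbb E[g(x_t)\,\Xi_t],\qquad\Xi_t:=\frac1t\int_0^t\langle M(x_s)^{-1}J_s,dB_s\rangle.\tag{18}$$

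Since $M\succeq I$, we have $\mathbb E\,\Xi_t^2\le C/t$, which proves item 2. The Burkholder–Davis–Gundy inequality also gives $\mathbb E\,\Xi_1^4\le C$, as used in Lemma 3.

For item 3, differentiate (9):

$$\nabla^2P_sg=\nabla P_s\nabla g+\int_0^s\nabla P_{s-v}\,\mathcal CP_vg\,dv.\tag{19}$$

Fix $x$ and $t$. Put $Q=[\nabla g]_t(x)$ and $\psi(s)=[\nabla^2P_sg]_{t-s}(x)$, which is bounded on $[0,t]$. Items 1 and 2, the bound in (9) and Minkowski's inequality give

$$\psi(s)\le CQs^{-1/2}+C\int_0^s(s-v)^{-1/2}\big(Q+\psi(v)\big)\,dv.$$

Substituting this inequality into itself once gives $\psi(s)\le CQs^{-1/2}+C\int_0^s\psi$. By Gronwall's inequality, $\psi(t)\le CQt^{-1/2}$. The bound on $\mathcal CP_tg$ then follows from (9) and item 1.

Item 4 follows by applying item 3 at time $t/2$ to $P_{t/2}g$, and then item 2.

For item 5, let $g'=P_{t-v}g$. Use (19), and apply (9) to $\nabla g'$:

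$$\nabla^2P_vg'-P_v\nabla^2g'=\int_0^v\big(\nabla P_{v-s}\,\mathcal CP_sg'+P_{v-s}\,\mathcal CP_s\nabla g'\big)\,ds.$$

By items 2 and 4, the first term in the integrand has norm at most $C(v-s)^{-1/2}t^{-1}[g]_t$. By items 3 and 4, the second has norm at most $Cs^{-1/2}[\nabla^2g']_v\le Cs^{-1/2}t^{-1}[g]_t$. Integrating proves item 5. ∎

### D.2 Transport and Fisher Information Bounds

**Lemma 6.** *Let $\nu_t=P_t(x_0,\cdot)$ and $V=\chi\sqrt d+|b(x_0)|$.*

1. *For $t\le1$ and laws $\mu,\mu'$ with finite second moments, $W_2(\mu P_t,\mu'P_t)\le CW_2(\mu,\mu')$.*
2. *For $0<t\le t'\le1$, $W_2(\nu_t,\nu_{t'})\le CV(t'-t)/\sqrt t$.*

**Proof.** Item 1 follows from Lemma 5.1 and Lemma 9. For item 2, Lemma 5 and $|a|\le\chi\sqrt d$ give

$$\Big|\frac d{ds}\nu_s(f)\Big|=|\mathcal LP_sf(x_0)|\le C\big(|b(x_0)|+\chi\sqrt d\,s^{-1/2}\big)\|\nabla f\|_{\nu_s}.$$

Now apply Lemma 9 on $[t,t']$. ∎

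We identify a law with its density when it has one, and write

$$\mathsf H(q)=-\int q\log q,\qquad\mathsf I(q)=\int\frac{|\nabla q|^2}q.$$

**Lemma 7.** *Let $q_0$ be the convolution of a compactly supported law with a nondegenerate Gaussian, and let $q_s=q_0P_s$. Let $0<\theta\le1$ and $W:=\sup_{s\le\theta}W_2(q_s,q_\theta)$. Then some $v\in[\theta/2,\theta]$ satisfies*

$$\mathsf I(q_v)\le16d+\frac{64W^2}{\theta^2}.$$

**Proof.** We first justify the calculus below. The forward equation has the form

$$\partial_sq=\tfrac12\langle a,\nabla^2q\rangle+\langle\hat b,\nabla q\rangle+\hat cq,\qquad\nabla\hat b,\ \hat c\in C_b^\infty.$$

By the Feynman–Kac formula, $q_s(y)=\mathbb E[q_0(\hat X_s^y)\exp\int_0^s\hat c(\hat X^y_u)\,du]$, where $\hat X^y$ is the diffusion with coefficients $\hat b,M$ started at $y$. For $s\le1$, the derivatives of this flow have bounded moments, and $\mathbb E(1+|\hat X_s^y|^2)^n=O((1+|y|^2)^n)$ for each real $n$. Hence $q_s$ and $\partial_sq_s$ are Schwartz functions, uniformly in $s\le1$. Jensen's inequality gives $|\log q_s(y)|=O(1+|y|^2)$. These qualitative bounds allow us to differentiate $\mathsf H(q_s)$ and integrate by parts. They also show that $\mathsf I(q_s)=-\int\Delta q_s\log q_s$ is finite and continuous in $s$.

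Write $a=\frac12I+\sum_l\sigma_l\sigma_l^T$, where the $\sigma_l$ are the columns of $\sqrt{a-I/2}$. By (8) and (F2), this matrix function is $\sqrt2$-Lipschitz, so $\sum_l|\nabla\sigma_l|^2\le2d$.

For one such vector field $\sigma$, with summation over repeated indices,

$$\partial_j(\sigma^i\sigma^jq)=\sigma^i\operatorname{div}(\sigma q)+q\,\sigma^j\partial_j\sigma^i.$$

Two integrations by parts give

$$\int\sigma^j(\partial_j\sigma^i)\,\partial_iq=-\int q\operatorname{tr}\big((\nabla\sigma)^2\big)+\int\operatorname{div}(\sigma q)\operatorname{div}\sigma.$$

Combining these identities,

$$-\int\partial_{ij}(\sigma^i\sigma^jq)\log q=\int\frac{(\operatorname{div}(\sigma q))^2}q-\int q\operatorname{tr}\big((\nabla\sigma)^2\big)\ge-\int q\,|\nabla\sigma|^2.$$

Since $\operatorname{div}b\ge-d$, it follows that

$$\frac d{ds}\mathsf H(q_s)\ge\int q_s\operatorname{div}b+\frac14\mathsf I(q_s)-\frac12\sum_l\int q_s|\nabla\sigma_l|^2\ge\frac14\mathsf I(q_s)-2d.$$

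Integrate over $[s,\theta]$ and apply the HWI inequality (F1):

$$\Phi(s):=\int_s^\theta\mathsf I(q_u)\,du-8d\theta\le4\big(\mathsf H(q_\theta)-\mathsf H(q_s)\big)\le4W\sqrt{\mathsf I(q_s)}.$$

Suppose that $\Phi(\theta/2)>0$. Then $W>0$, and on $[0,\theta/2]$ we have $\Phi>0$ and

$$(1/\Phi)'(s)=\frac{\mathsf I(q_s)}{\Phi(s)^2}\ge\frac1{16W^2}.$$

Integrating gives $\Phi(\theta/2)\le32W^2/\theta$. This bound is trivially true if $\Phi(\theta/2)\le0$. In either case, the average of $\mathsf I(q_s)$ over $[\theta/2,\theta]$ is at most $16d+64W^2/\theta^2$. ∎

## E Regularity of the Noise Moments

**Lemma 8.** *Suppose that Assumption 2 holds, and let $\Lambda=c\sqrt\chi$. For all $x,y,z$:*

1. $|a(x)-a(y)|\le2\Lambda L_\xi|x-y|$ *and* $|\kappa(x)-\kappa(y)|\le3\beta\Lambda L_\xi|x-y|$.
2. $|\kappa(x)[z]|\le\beta\Lambda^2|z|$, *and* $|\mathsf m_j(x)|\le\Lambda^2\sqrt d\,\beta^{j-2}$ *for $j\ge2$.*
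3. $|N(x)-N(y)|^2\le\min\{\frac83L_\xi^2|x-y|^2,\ 2\beta^2\}\le3\beta L_\xi|x-y|$.

**Proof.** Write $\xi=\xi(x,\eta)$, $\xi'=\xi(y,\eta)$ and $\Delta=\xi-\xi'$. Since $a\preceq\Lambda^2I$, contracting one index of a fixed tensor $Q$ with $\xi$ or $\xi'$ gives a random tensor of $L^2$ norm at most $\Lambda|Q|$.

For item 1, write

$$\begin{aligned}a(x)-a(y)&=\mathbb E[\Delta\otimes\xi+\xi'\otimes\Delta],\\ \kappa(x)-\kappa(y)&=\mathbb E[\Delta\otimes\xi\otimes\xi+\xi'\otimes\Delta\otimes\xi+\xi'\otimes\xi'\otimes\Delta].\end{aligned}$$

Pair each term with a tensor $Q$ of norm $1$. Contract $Q$ with one factor $\xi$ or $\xi'$, bound the other such factor by $\beta$ if there is one, and apply Cauchy–Schwarz with $\|\Delta\|_2\le L_\xi|x-y|$.

For item 2, if $Q$ is a matrix of norm $1$, then

$$\mathbb E[\langle\xi,z\rangle\langle\xi,Q\xi\rangle]\le\beta\,\|\langle\xi,z\rangle\|_2\,\|Q\xi\|_2\le\beta\Lambda^2|z|.$$

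If $\tilde\xi$ is an independent copy of $\xi$, then

$$|\mathsf m_j|^2=\mathbb E\langle\xi,\tilde\xi\rangle^j\le\beta^{2(j-2)}\,\mathbb E\langle\xi,\tilde\xi\rangle^2=\beta^{2(j-2)}|a|^2\le\beta^{2(j-2)}\Lambda^4d.$$

For item 3, consider the operator $z\mapsto\langle\xi(x,\cdot),z\rangle$ from $\mathbb R^d$ to $L^2$. Its absolute value is $M(x)$, so (F3) gives $|M(x)-M(y)|\le\sqrt2L_\xi|x-y|$. The function $t\mapsto\sqrt{t^2-c^2/4}$ is $\frac2{\sqrt3}$-Lipschitz on $[c,\infty)$, so (F2) gives the first bound in the minimum. The second follows from $\operatorname{tr}(N(x)N(y))\ge0$ and $\operatorname{tr}N^2\le\beta^2$. Finally, the minimum is at most the geometric mean of the two bounds. ∎

## F Miscellaneous

We use the following known results.

**(F1)** *HWI inequality, with Lebesgue reference measure* (Otto and Villani, 2000; see also Ambrosio et al., 2008, Chapter 10). For densities $q,q'$ with finite second moments and finite entropies,
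$$\mathsf H(q')-\mathsf H(q)\le W_2(q,q')\sqrt{\mathsf I(q)}.$$

**(F2)** If $\phi$ is $\ell$-Lipschitz on an interval containing the spectra of symmetric matrices $X,Y$, then $|\phi(X)-\phi(Y)|\le\ell|X-Y|$. Indeed, with eigenpairs $(\alpha_i,u_i)$ of $X$ and $(\alpha'_j,u'_j)$ of $Y$,
$$|\phi(X)-\phi(Y)|^2=\sum_{i,j}\big(\phi(\alpha_i)-\phi(\alpha'_j)\big)^2\langle u_i,u'_j\rangle^2.$$

**(F3)** (Araki and Yamagami, 1981.) For Hilbert–Schmidt operators $X,Y$,
$$\|\sqrt{X^*X}-\sqrt{Y^*Y}\|_{HS}\le\sqrt2\,\|X-Y\|_{HS}.$$

**(F4)** (Lieb, 1973.) On positive semidefinite matrices, $(X,Y)\mapsto\operatorname{tr}(\sqrt X\sqrt Y)$ is jointly concave. Hence $|\sqrt X-\sqrt Y|^2$ is jointly convex.

**(F5)** (Ambrosio et al., 2008, Theorem 8.3.1.) Suppose that a weakly continuous curve of laws with finite second moments solves $\partial_t\pi_t+\operatorname{div}(u_t\pi_t)=0$ in the sense of distributions. Then
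$$W_2(\pi_{t_0},\pi_{t_1})\le\int_{t_0}^{t_1}\|u_t\|_{\pi_t}\,dt.$$

The last lemma is the standard dual form of (F5). Its second part is one direction of the duality of Kuwada (2010).

**Lemma 9.** *Let $(\pi_t)_{t_0\le t\le t_1}$ be a weakly continuous curve of laws with finite second moments, and let $\Gamma\ge0$ be integrable. Suppose that, for every $f\in C_c^\infty$, the map $t\mapsto\pi_t(f)$ is absolutely continuous and*

$$\Big|\frac d{dt}\pi_t(f)\Big|\le\Gamma(t)\,\|\nabla f\|_{\pi_t}$$

*outside a finite set of times that does not depend on $f$. Then $W_2(\pi_{t_0},\pi_{t_1})\le\int_{t_0}^{t_1}\Gamma$.*

*In particular, if $|\nabla P_tf|^2\le G\,P_t|\nabla f|^2$ for all $f\in C_c^\infty$, then $W_2(\mu P_t,\nu P_t)\le\sqrt G\,W_2(\mu,\nu)$.*

**Proof.** Let $\varphi(t,x)$ be a finite sum of products of test functions in $t$ and in $x$. The hypothesis and Cauchy–Schwarz give

$$\Big|\int\pi_t(\partial_t\varphi)\,dt\Big|\le\Big(\int\Gamma\Big)^{1/2}\Big(\int\Gamma(t)\,\|\nabla\varphi(t,\cdot)\|_{\pi_t}^2\,dt\Big)^{1/2}.$$

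By density, this holds for every test function $\varphi$. The Riesz representation theorem in $L^2(\Gamma(t)\,\pi_t(dx)\,dt)$ yields a vector field $F$ such that

$$\partial_t\pi_t+\operatorname{div}(\Gamma(t)F_t\,\pi_t)=0,\qquad\int\Gamma(t)\|F_t\|_{\pi_t}^2\,dt\le\int\Gamma.$$

The first claim follows from (F5) and Cauchy–Schwarz.

For the second claim, apply the first to the curve $\theta\mapsto P_t(x+\theta(y-x),\cdot)$ on $[0,1]$, with $\Gamma=\sqrt G\,|x-y|$. Then integrate the squared bound against an optimal coupling of $\mu$ and $\nu$, using convexity of $W_2^2$. ∎
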